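# A short existence proof for generalized variational inequalities under the $(S)_+$ condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang and Wang proved that a generalized variational inequality on a nonempty weakly compact convex subset of a normed space is solvable when the associated mapping is bounded, is norm-to-weak-star upper semicontinuous, has nonempty convex weak-star closed values, and satisfies the $(S)_+$ condition. We give a short proof of this theorem. A single sequence of finite-dimensional solutions, selected by means of a Lipschitz function, converges in norm to a solution. The proof needs neither weak closures nor the theorem that points of such closures are weak limits of sequences.

**Keywords** Generalized variational inequalities · The $(S)_+$ condition · Galerkin approximation · Nonseparable normed spaces

## 1 Introduction

Let $X$ be a real normed space with dual $X^*$, and let $K\subset X$ be nonempty and convex. A multivalued mapping $T:K\longrightarrow 2^{X^*}$ has the graph $\mathcal G(T)=\{(x,y):x\in K,\ y\in T(x)\}$. A solution of the generalized variational inequality GVI$(T,K)$ is a pair $(x,y)\in\mathcal G(T)$ with

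$$\langle y,\,u-x\rangle\ge 0\quad\text{for all }u\in K.$$

The main result of Chiang and Wang [4, Theorem 3.2], stated below as Theorem 3.1, provides a solution when $K$ is weakly compact and $T$ is a bounded upper semicontinuous $(S)_+$ mapping with nonempty convex weak-star closed values. Its difficulty is that the $(S)_+$ condition concerns sequences, whereas a nonseparable $K$ cannot be approximated by a sequence of polytopes.

The usual way around this difficulty, familiar from Browder and Hess [3], is to choose a candidate solution in an intersection of weak closures. One then needs a sequence converging weakly to this *prescribed* point. It is supplied by the sequential density theorem: a relatively weakly compact set is sequentially dense in its weak closure [5]. The proof in [4] uses this theorem between two finite intersection arguments, starting from an existence theorem of Lunsford [10]. For single valued pseudomonotone operators, Kanzow and Steck [9, Sect. 4] likewise use Day's lemma, a form of sequential density, to adapt the argument of Brézis, Nirenberg and Stampacchia [1].

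Here no point is prescribed. We select one sequence of finite-dimensional solutions so that *whatever* norm limit a subsequence has is a solution, and we then argue as in the separable Galerkin method. The selection takes one line. It replaces the weak closures, both finite intersection arguments and the sequential density theorem.

The selection adapts a familiar device from proofs that sequentially compact metric spaces are compact, namely taking at each step half of the largest available radius. Our radius function is a lower-limit version of the one used for asymptotic centers [7]. I have not found this argument applied to $(S)_+$ mappings in the literature.

The selection is made in Sect. 2, and the theorem is proved in Sect. 3. For completeness, Sect. 4 treats the variant for barreled spaces [4, Theorem 3.4], in which $T$ may be unbounded. That variant, unlike the main theorem, still uses the classical argument for sequential density.

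## 2 The $(S)_+$ condition

We write $x_n\longrightarrow x$ for norm convergence and $x_n\xrightarrow{w}x$ for weak convergence. Subsets of $X$ carry the norm topology unless otherwise stated, and $X_s^*$ is $X^*$ with the weak-star topology. Let $\mathcal F$ be the family of nonempty finite subsets of $K$, directed by inclusion.

We use four textbook theorems; see [8] for the first and [11, Chap. 2] for the others.

- **Kakutani.** A multivalued self-mapping of a nonempty compact convex set in a finite-dimensional space has a fixed point if its graph is closed and its values are nonempty and convex.
- **Alaoglu.** Closed balls of $X^*$ are compact in $X_s^*$.
- **Mazur.** A convex subset of $X$ has the same weak and norm closures.
- **Šmulian.** Every sequence in a weakly compact subset of $X$ has a subsequence converging weakly to a point of that set.

The last statement is the easy half of the Eberlein–Šmulian theorem, and it involves only the separable subspace spanned by the sequence. Recall also that weakly compact sets are norm bounded.

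The $(S)_+$ condition is due to Browder [2]. We take it in the form used in [4]: $T$ satisfies the $(S)_+$ condition if, whenever $(x_n,y_n)\in\mathcal G(T)$,

$$x_n\xrightarrow{w}x\in K\quad\text{and}\quad\liminf_{n\to\infty}\langle y_n,\,x-x_n\rangle\ge0,$$

some subsequence of $\{x_n\}$ converges to $x$ in norm.

A net $\{(x_E,y_E)\}_{E\in\mathcal F}$ in $\mathcal G(T)$ will be called a *Galerkin net* if, for every $E\in\mathcal F$,

$$x_E\in\operatorname{co}(E)\quad\text{and}\quad\langle y_E,\,u-x_E\rangle\ge0\quad\text{for all }u\in\operatorname{co}(E).\tag{1}$$

**Lemma 2.1** *Let $K$ be a nonempty weakly compact convex subset of $X$. Suppose that $T$ satisfies the $(S)_+$ condition and that $\|y\|\le M$ for all $y\in T(K)$. Then, for every Galerkin net, $\{x_E\}$ has a norm cluster point in $K$.*

*Proof* For $z\in K$, put

$$\rho(z)=\sup_{E\in\mathcal F}\ \inf_{F\in\mathcal F,\ F\supset E}\|x_F-z\|.$$

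This function is finite and $1$-Lipschitz, and its zeros are the norm cluster points of $\{x_E\}$.

Choose $E_1\subset E_2\subset\cdots$ in $\mathcal F$ as follows, writing $(x_n,y_n)$ for $(x_{E_n},y_{E_n})$. Take any $E_1$. Given $E_n$, use the definition of $\rho$ to take $E_{n+1}\supset E_n$ such that $\|x_F-x_n\|\ge\rho(x_n)/2$ for all $F\supset E_{n+1}$. Then

$$\rho(x_n)\le2\|x_m-x_n\|\quad\text{whenever }m>n.\tag{2}$$

Subsequences inherit (2), so by Šmulian's theorem we may assume that $x_n\xrightarrow{w}\widehat x\in K$.

The convex set $D=\bigcup_n\operatorname{co}(E_n)$ contains every $x_n$. For $u\in D$ and all large $n$, (1) gives

$$\langle y_n,\,\widehat x-x_n\rangle\ge\langle y_n,\,\widehat x-u\rangle\ge-M\|\widehat x-u\|.$$

By Mazur's theorem, $u\in D$ can be taken arbitrarily close to $\widehat x$. Hence $\liminf_n\langle y_n,\widehat x-x_n\rangle\ge0$, and by the $(S)_+$ condition we may pass to a further subsequence with $x_n\longrightarrow\widehat x$. Now (2) yields

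$$\rho(\widehat x)=\lim_n\rho(x_n)\le2\lim_n\|x_{n+1}-x_n\|=0.\qquad\square$$

## 3 Generalized variational inequalities

A mapping $T$ into $X_s^*$ is upper semicontinuous if, for each $x$ and each weak-star open set $V\supset T(x)$, there is a neighborhood $U$ of $x$ with $T(U)\subset V$. As in [4], closedness and compactness of the values of $T$ refer to $X_s^*$.

**Theorem 3.1** (Chiang and Wang [4, Theorem 3.2]) *Let $X$ be a normed space and $K\subset X$ a nonempty weakly compact convex set. Suppose that $T:K\longrightarrow2^{X^*}$ has the following properties.*

(i) *Each $T(x)$ is nonempty, convex and closed in $X_s^*$.*

(ii) *For each nonempty compact $E\subset K$, the mapping $T:\operatorname{co}(E)\longrightarrow2^{X_s^*}$ is upper semicontinuous.*

(iii) *$T$ satisfies the $(S)_+$ condition.*

(iv) *$T(K)$ is norm bounded.*

*Then* GVI$(T,K)$ *has a solution.*

*Proof* By Alaoglu's theorem, $T(K)$ lies in a weak-star compact ball $B=\{y:\|y\|\le M\}$.

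*The graph is closed.* Upper semicontinuity on the metric space $K$ can be tested along sequences, and a convergent sequence with its limit is compact. So (ii) makes $T$ upper semicontinuous on $K$. If $y\notin T(x)$, then by (i) and the regularity of $X_s^*$ there are disjoint weak-star open sets $W\ni y$ and $V\supset T(x)$. For a neighborhood $U$ of $x$ with $T(U)\subset V$, the set $U\times W$ misses $\mathcal G(T)$. Thus $\mathcal G(T)$ is closed in $K\times X_s^*$.

*A Galerkin net exists.* Given $E\in\mathcal F$, let $C=\operatorname{co}(E)$, and let $r(y)$ be the restriction of $y\in X^*$ to the span of $E$. On the finite-dimensional compact convex set $C\times r(B)$, define

$$\Phi(x,p)=\Big\{v\in C:\langle p,v\rangle=\min_{u\in C}\langle p,u\rangle\Big\}\times r(T(x)).$$

The values are nonempty and convex. The first factor has closed graph by continuity of the pairing. So does the second, since $\{(x,r(y)):x\in C,\ y\in T(x)\}$ is a continuous image of the compact set $\mathcal G(T)\cap(C\times B)$. By Kakutani's theorem, $\Phi$ has a fixed point. It has the form $(x_E,r(y_E))$ with $y_E\in T(x_E)$, and it satisfies (1).

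*Passage to the limit.* By Lemma 2.1 and the compactness of $B$, the Galerkin net has a subnet $\{(x_\alpha,y_\alpha)\}$ with $x_\alpha\longrightarrow\widehat x\in K$ in norm and $y_\alpha\longrightarrow\widehat y$ in $X_s^*$. Since the graph is closed, $\widehat y\in T(\widehat x)$. For each $u\in K$, (1) gives, for all sufficiently large $\alpha$,

$$0\le\langle y_\alpha,\,u-x_\alpha\rangle\le\langle y_\alpha,\,u-\widehat x\rangle+M\|\widehat x-x_\alpha\|.$$

The right side tends to $\langle\widehat y,u-\widehat x\rangle$. Hence $(\widehat x,\widehat y)$ solves GVI$(T,K)$. $\square$

The $(S)_+^1$ condition for multivalued mappings [6] requires the conclusion of the $(S)_+$ condition only when $\{y_n\}$ is also weak-star convergent. If every sequence in $T(K)$ has a weak-star convergent subsequence, the two conditions coincide, as observed in [4, Sect. 2]. This gives the following consequence.

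**Corollary 3.2** *In Theorem 3.1, condition* (iii) *may be replaced by the $(S)_+^1$ condition, provided that every sequence in $T(K)$ has a weak-star convergent subsequence.*

Both the proviso and (iv) hold when $T(K)$ lies in a weakly compact subset of the Banach space $X^*$, by Šmulian's theorem. They also hold when $X$ is barreled, $T(K)$ is weak-star bounded, and the unit ball of $X^*$ is weak-star sequentially compact. Thus Corollary 3.2 contains Theorems 3.3 and 3.5 of [4].

## 4 Barreled normed spaces

In a barreled normed space, weak-star bounded subsets of the dual are norm bounded, and (iv) can be traded for compactness of the values. Lemma 2.1 does not apply to unbounded $T$. In its place we use the classical selection of Whitley [12] and Cohen [5]. Nothing in the preceding sections depends on this one.

**Theorem 4.1** (Chiang and Wang [4, Theorem 3.4]) *Let $X$ be a barreled normed space and $K\subset X$ a nonempty weakly compact convex set. If $T:K\longrightarrow2^{X^*}$ has nonempty convex weak-star compact values and satisfies* (ii) *and* (iii) *of Theorem 3.1, then* GVI$(T,K)$ *has a solution.*

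*Proof* An upper semicontinuous mapping with compact values takes compact sets to compact sets. So $T$ is norm bounded on compact subsets of $K$. Considering convergent sequences, we see that it is also bounded near each point of $K$. In the proof of Theorem 3.1, constructing $(x_E,y_E)$ needs a bound only on $\operatorname{co}(E)$, and passing to the limit needs one only near $\widehat x$. It therefore suffices to show that a weak cluster point $\widehat x\in K$ of $\{x_E\}$ is a norm cluster point.

Fix $E_0\in\mathcal F$ containing $\widehat x$. Choose alternately sets $F_n\supset E_0$ in $\mathcal F$ and finite subsets $\emptyset=\Lambda_0\subset\Lambda_1\subset\cdots$ of the unit ball of $X^*$ such that, with $(x_n,y_n)=(x_{F_n},y_{F_n})$,

$$|\langle f,\,x_n-\widehat x\rangle|\le1/n\quad\text{for }f\in\Lambda_{n-1},$$

$$\|z\|\le2\max_{f\in\Lambda_n}|\langle f,z\rangle|\quad\text{for }z\in L_n=\operatorname{span}\{x_1-\widehat x,\dots,x_n-\widehat x\}.$$

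The first choice is possible because $\widehat x$ is a weak cluster point. For the second, take norming functionals for a finite $\tfrac12$-net of the unit sphere of $L_n$.

Some subsequence of $\{x_n\}$ converges weakly to a point $v$, and every $f\in\Lambda=\bigcup_n\Lambda_n$ vanishes at $v-\widehat x$. By Mazur's theorem, $v-\widehat x$ lies in the norm closure of $\bigcup_nL_n$, on which $\|z\|\le2\sup_{f\in\Lambda}|\langle f,z\rangle|$. Hence $v=\widehat x$.

Since $\widehat x\in F_n$, (1) gives $\langle y_n,\widehat x-x_n\rangle\ge0$, and by (iii) a subsequence of $\{x_{F_n}\}$ converges to $\widehat x$ in norm. All $F_n$ contain $E_0$, which was an arbitrary member of $\mathcal F$ containing $\widehat x$. So $\widehat x$ is a norm cluster point of $\{x_E\}$. $\square$
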